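# Undecidability of the time-consistency of optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization problem is time-consistent if a policy that is optimal today remains optimal when the problem is solved again. Osogami and Morimura gave conditions that guarantee this in every environment. We ask whether time-consistency can be verified for a given finite, fully observed Markov decision process (MDP) when those conditions fail, and we give two negative answers.

First, fix an objective and a constraint that depend only on the distribution of a terminal reward. Suppose that improving the reward preserves feasibility and strictly increases the objective. Then either every instance is time-consistent, or it is undecidable whether a given MDP is time-consistent for all horizons. A distributional form of the conditions of Osogami and Morimura separates the two cases exactly.

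Second, time-consistency is undecidable for infinite-horizon discounted MDPs when conditional tail expectation is maximized, or when expectation is maximized under a bound on it. This holds for every rational discount factor and tail level in $(0,1)$. For these two problems, no algorithm can even find the first action of an optimal policy. All of the results concern exact optimality.

## 1 Introduction

A bank plans its investments so as to maximize expected profit within a limit on risk. It knows that it will plan again next month, and it would like to be sure that it will not then abandon today's plan. Its model of the market is finite, and every probability in the model is known exactly. Can a computer check the model and give that assurance?

Osogami and Morimura [12] called this property the time-consistency of an optimization problem, and they described a *verifier* whose job is to determine whether it holds. They gave conditions on the objective and the constraints under which the verifier can approve without looking at the environment. Most risk constraints violate these conditions, including a bound on the entropic risk measure. Such a problem is inconsistent in some environments, but it may well be consistent in the one at hand. The verifier is then left to examine the environment.

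We show that no algorithm can carry out this examination. Theorem 1 is a dichotomy for problems that are strictly monotone and depend only on the distribution of a terminal reward (see Section 4). Deciding time-consistency for all horizons is trivial when the conditions of [12] hold in a suitable form, and it is impossible otherwise. No continuity or convexity is assumed.

Theorem 2 concerns a single discounted problem with conditional tail expectation (CTE, also called conditional value at risk) in the objective or in the constraint (see Section 5). Here too time-consistency is undecidable, and exactly optimal actions cannot be computed (Corollary 2). The closest lower bound that we know for optimizing CTE, proved for undiscounted rewards, is a reduction from a problem whose decidability is open [13].

Both theorems use a simulation of counter machines by value iteration (see Section 3). Simulations that encode a computation in *differences* between optimal values are known [2]. Ours controls the values themselves, so that halting is read from the sign of a single optimal value.

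## 2 Background: Time-consistency of an optimization problem

We begin with an example in which time-consistency depends on the environment. We maximize expected profit, subject to the probability of a loss being at most $0.1$. On Day 0, we either take a sure profit $c$ or invest. If we invest, the market on Day 1 is good with probability $0.9$, and we earn $100$. In a bad market, we either sell and earn $0$, or hold and earn $-100$ or $200$ with equal probability.

The plan to invest and hold is feasible on Day 0 and has expected profit $95$. Holding is infeasible once the market is bad. Hence the problem is inconsistent if $c=94$. It is consistent if $c=96$, because that plan is then not optimal. Time-consistency thus turns on a comparison of two numbers, and we will make this comparison depend on whether a machine halts.

Formally, a *finite MDP* has finitely many states and actions, an initial state, and rational transition probabilities. A *history* records everything observed so far. We consider the histories that have positive probability under some policy. A *policy* assigns an action to each history.

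Let $X$ be the reward of the whole process, and let $\mu^\pi_h$ be its law given the history $h$ when $\pi$ is followed after $h$. At $h$, the decision maker solves

$$
\max_\pi\ f(\mu^\pi_h)\qquad\text{s.t.}\qquad \mu^\pi_h\in B, \tag{1}
$$

where the real-valued objective $f$ and the set $B$ of feasible laws are the same at all times. A solution of (1) is *optimal from $h$*. If no policy is feasible, then no policy is optimal.

**Definition 1** ([12, Definition 3]) *The problem is time-consistent if every policy $\pi$ that is optimal from a history $h$ is also optimal from each one-step extension of $h$ that has positive probability under $\pi$.*

Throughout, $\delta_x$ is the point mass at $x$, and $x^+=\max\{x,0\}$.

## 3 Value iteration that simulates a machine

A *counter machine* has finitely many counters, which hold nonnegative integers, and a finite program. An *increment* instruction adds one to a counter and jumps to a specified instruction. A *test* jumps to an instruction $q'$ if its counter is zero, and otherwise subtracts one and jumps to $q''$. There is one *halt* instruction, which is not the first instruction.

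Every recursively enumerable set is the set of initial values of the first counter, the others being zero, on which some counter machine halts [11]. In particular, there is a fixed program whose halting problem is undecidable.

For a function $v$ on the states of a finite MDP, let

$$
V_n(s)=\max_\pi \mathsf E^\pi[v(S_n)\mid S_0=s],
$$

where $S_n$ is the state at time $n$. These values are given by value iteration: $V_0=v$ and $V_{n+1}(s)=\max_a\sum_{s'}p(s'|s,a)V_n(s')$.

**Lemma 1** *From the program of a counter machine, one can construct in polynomial time a finite MDP $H$ with at most two actions per state and with two distinguished states, $s^+$ and $s^-$. From the initial values of the counters, one can then compute a rational function $v$ on the states such that*

$$
\begin{aligned}
V_n(s^+)<0<V_n(s^-)&\qquad\text{for } 0\le n<n^*,\\
V_n(s^-)<0<V_n(s^+)&\qquad\text{for } n\ge n^*,
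\end{aligned}
$$

*where $n^*\in\{1,2,\dots\}\cup\{\infty\}$ is finite if and only if the machine halts.*

Value iteration can only average and maximize. To subtract, we must measure all values from a common offset, and each maximization moves that offset by an amount that depends on the computation. We will arrange for the machine to know when its next test will find a zero, so that it can cancel the resulting movement in advance.

**Proof:** Let $\lambda\in(0,1/2]$ be a rational number, to be fixed in Step 3.

*Step 1: A timer.* Add a timer $\tau$, initially zero. Replace each test $q$ of a counter $c_i$, with targets $q'$ and $q''$, by four control states:

- $q$: set $\tau\leftarrow c_i$ and $c_i\leftarrow0$, and go to $q_1$.
- $q_1$: if $\tau=0$, go to $q'$; otherwise decrement $\tau$ and go to $q_2$.
- $q_2$: if $\tau=0$, go to $q''$; otherwise decrement $\tau$ and go to $q_3$.
- $q_3$: increment $c_i$; then, if $\tau=0$, go to $q''$; otherwise decrement $\tau$ and stay at $q_3$.

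If the counter holds $c$, these states perform the original test in $c+2$ steps. We call $q$ a *loading* state and $q_1,q_2,q_3$ *waiting* states. The targets $q'$ and $q''$ are not waiting states. Let the halt state loop forever, and let $n^*$ be the time at which it is first reached.

Let $\Phi_n=\lambda^{\tau}$ if the machine is waiting at time $n$ with timer $\tau$, and let $\Phi_n=0$ otherwise. Then $0\le\Phi_n\le1$, and

$$
\Phi_n-\lambda\Phi_{n+1}=
\begin{cases}
1&\text{if the machine is waiting and }\tau=0,\\
-\lambda\cdot\lambda^{c_i}&\text{if it is loading }c_i,\\
0&\text{otherwise.}
\end{cases} \tag{2}
$$

*Step 2: A piecewise linear encoding.* Encode a configuration by a vector $z$. It consists of an indicator $b_q$ for each control state $q$ and of the registers

$$
T=2^{-\tau},\qquad K_i=2^{-c_i},\qquad L_i=\lambda^{c_i}.
$$

We regard the constant $1$ as the linear form $\sum_q b_q$. For each control state $q$ and each register $y$, define

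$$
r_{q,y}=(y+b_q-1)^+ .
$$

For each waiting state $q$, define

$$
r_q=(2T+b_q-2)^+ .
$$

All registers lie in $(0,1]$, so $r_{q,y}=b_q\,y$. Since $T=1$ or $T\le1/2$, the number $r_q$ is the indicator that the machine is at $q$ with $\tau=0$. Collect all of these numbers in a vector $r$. Each of its coordinates has the form $r^{(k)}=\ell_k(z)^+$, with $\ell_k$ linear.

The next value of $z$ is a linear function of $(z,r)$. It is the sum of the following contributions over all control states $q$.

- A state $q$ that is not waiting contributes $b_q$ to the indicator of its successor.
- A waiting state contributes $r_q$ to the indicator of its successor for $\tau=0$, and $b_q-r_q$ to that of its other successor. It contributes $2r_{q,T}-r_q$ to $T$.
- A state that increments $c_i$ contributes $r_{q,K_i}/2$ to $K_i$ and $\lambda r_{q,L_i}$ to $L_i$.
- A state that loads $c_i$ contributes $r_{q,K_i}$ to $T$, and $b_q$ to each of $K_i$ and $L_i$.
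- Every state contributes $r_{q,y}$ to each register $y$ not already specified for it.

Let $i(q)$ be the counter loaded at a loading state $q$, and consider the linear form

$$
g(z,r)=\sum_{q\text{ waiting}}r_q-\lambda\sum_{q\text{ loading}}r_{q,L_{i(q)}}+\sum_y\Big(\sum_q r_{q,y}-y\Big).
$$

Every coordinate of $r$ has coefficient at least $1/2$ in $g$. Along the run $(z_n,r_n)$ of the machine, the last sum vanishes. Thus (2) gives

$$
g(z_n,r_n)=\Phi_n-\lambda\Phi_{n+1}. \tag{3}
$$

*Step 3: The MDP.* Let $e=2b_{\mathrm{halt}}-1$. Let $\mathcal L$ consist of the following linear forms in $z$: the zero form, the coordinates and their negatives, $\pm e$, and all $\ell_k$. For each $\ell\in\mathcal L$, Step 2 gives a linear form $\ell'$ with $\ell(z_{n+1})=\ell'(z_n,r_n)$.

There is an integer $C\ge1$, polynomial in the size of the program and independent of $\lambda\in(0,1/2]$, that bounds the sum of the absolute coefficients of $g$ and of each $\ell'$. Fix

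$$
\varepsilon=\frac1{2C},\qquad \lambda=\frac1{4C^2}.
$$

In the form $\varepsilon g+\lambda\ell'$, each coordinate of $r$ has coefficient at least $\varepsilon/2-\lambda C=0$. The absolute values of all its coefficients sum to at most $\varepsilon C+\lambda C\le1$.

The MDP $H$ has a state $[\ell]$ for each $\ell\in\mathcal L$ and a state $\langle k\rangle$ for each coordinate of $r$. We read a distribution $P_\ell$ from the coefficients of $\varepsilon g+\lambda\ell'$:

- A coefficient $a$ of $r^{(k)}$ puts mass $a$ on $\langle k\rangle$.
- A coefficient $a$ of a coordinate $z^{(j)}$ puts mass $|a|$ on $[z^{(j)}]$ or $[-z^{(j)}]$, according to the sign of $a$.
- The remaining mass is put on $[0]$.

The state $[\ell]$ has one action, with transition law $P_\ell$. The state $\langle k\rangle$ has two actions, with transition laws $P_0$ and $P_{\ell_k}$. We claim that

$$
V_n([\ell])=\lambda^n\big(\ell(z_n)-\varepsilon\Phi_n\big),\qquad
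V_n(\langle k\rangle)=\lambda^n\big(r^{(k)}_n-\varepsilon\Phi_n\big). \tag{4}
$$

Define $v$ so that (4) holds for $n=0$. If (4) holds for $n$, then by (3) the mean of $V_n$ under $P_\ell$ is

$$
\lambda^n\big(\varepsilon g(z_n,r_n)+\lambda\ell'(z_n,r_n)-\varepsilon\Phi_n\big)
=\lambda^{n+1}\big(\ell(z_{n+1})-\varepsilon\Phi_{n+1}\big).
$$

This is the first identity for $n+1$. Taking the maximum over $\ell\in\{0,\ell_k\}$ gives the second.

Finally, $e(z_n)=-1$ for $n<n^*$ and $e(z_n)=1$ for $n\ge n^*$, while $0\le\varepsilon\Phi_n\le1/2$. The lemma follows with $s^\pm=[\pm e]$. ■

Multiplying $v$ by a positive constant preserves the conclusion, so we may take $v$ as small as we need.

## 4 Verification for all horizons

### 4.1 Definitions about monotone problems

In this section, all laws have finite support, rational outcomes and rational probabilities, and all mixing weights are rational. An *instance* is a finite MDP with a law $\zeta_s$ attached to each state $s$. With horizon $N$, the process makes $N$ transitions, after which $X$ is drawn from $\zeta_{S_N}$. Problem (1) is solved at times $0,\dots,N$, the last time being just before this draw.

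The pair $(f,B)$ is fixed. The verifier receives an instance and must decide whether it is time-consistent for every $N$.

**Definition 2** *We call $(f,B)$ strictly monotone if, whenever $\mu\in B$ and $\mu'$ is obtained from $\mu$ by moving positive mass to a larger outcome, we have $\mu'\in B$ and $f(\mu')>f(\mu)$.*

Consider the following conditions, for all $\theta\in(0,1)$.

**(C1)** If $\theta\mu+(1-\theta)\rho\in B$, then $\mu\in B$.

**(C2)** If $\mu,\nu,\rho\in B$ and $f(\mu)<f(\nu)$, then $f(\theta\mu+(1-\theta)\rho)<f(\theta\nu+(1-\theta)\rho)$.

Condition (C1) is the non-decreasing property that [12] requires of constraints. Condition (C2) is the optimality-consistency of [12], restricted to feasible rewards that differ on only one branch.

Suppose that $(f,B)$ is strictly monotone and satisfies (C1). Then

$$
\mu\in B\iff \delta_x\in B\text{ for every outcome $x$ of }\mu. \tag{5}
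$$

The forward implication follows from (C1). For the converse, start at the least outcome of $\mu$ and move mass upward. In particular, $B$ is convex.

### 4.2 A dichotomy

We first show that a violation of the conditions can be chosen with some room around it. We call a law *best* in a set of laws if it is feasible and no feasible member of the set has a larger value of $f$.

**Lemma 2** *Let $(f,B)$ be strictly monotone, and suppose that (C1) or (C2) fails. Then there are laws $\mu,\nu,\rho$, a weight $\theta\in(0,1)$, outcomes $x<y$ and a rational $\eta>0$ with the following properties, where $\omega=\theta\mu+(1-\theta)\rho$ and $\omega'=\theta\nu+(1-\theta)\rho$:*

1. *$\omega$ is best in $\{\omega,\omega'\}$, but $\mu$ is not best in $\{\mu,\nu\}$;*
2. *$\omega+u(\delta_y-\delta_x)$ is a feasible law for every rational $u\in[-\eta,\eta]$.*

**Proof:** Suppose first that (C1) fails, so that $\mu\notin B$ and $\theta\mu+(1-\theta)\rho_0\in B$ for some $\mu,\rho_0,\theta$. Let $x$ be an outcome of $\rho_0$, with mass $m$. Set

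$$
y=x+1,\quad \nu=\mu,\quad \rho=\rho_0+\tfrac m2(\delta_y-\delta_x),\quad \eta=\tfrac m2(1-\theta).
$$

Both properties follow from monotonicity.

Now suppose that (C1) holds and (C2) fails. By (5), every counterexample to (C2) has property 1. It also has property 2, for suitable $x,y,\eta$, if $\omega$ has at least two outcomes.

Assume, for a contradiction, that $\omega$ is a point mass in every counterexample. Then the following holds:

(∗) In a feasible law with at least two outcomes, replacing a component of weight in $(0,1)$ by a strictly better feasible law strictly increases $f$.

Take a counterexample, so that $\mu=\rho=\delta_x$ for some $x$. Put $\omega_t=t\nu+(1-t)\delta_x$. Then $f(\omega_\theta)\le f(\delta_x)<f(\nu)$.

The law $\omega_{\theta/2}$ has at least two outcomes, and replacing a component $\delta_x$ of weight $\theta/2$ by $\nu$ turns it into $\omega_\theta$. Hence $f(\omega_{\theta/2})<f(\omega_\theta)\le f(\delta_x)$. Another use of (∗) gives

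$$
f\big(\tfrac12\omega_{\theta/2}+\tfrac12\delta_{x+1}\big)<f\big(\tfrac12\delta_x+\tfrac12\delta_{x+1}\big).
$$

However, the law on the left is obtained from the law on the right by replacing a component $\delta_x$ of weight $\theta/4$ by $\nu$. So (∗) also gives the opposite inequality, a contradiction. ■

**Theorem 1** *Let $(f,B)$ be strictly monotone.*

*(a) If (C1) and (C2) hold, then every instance is time-consistent for every horizon.*

*(b) Otherwise, it is undecidable whether a given instance is time-consistent for every horizon. This remains true for one fixed MDP, with only the laws $\zeta_s$ given as input.*

**Proof:** Part (a) follows the argument of [12, Theorem 1]. Let $\pi$ be optimal from $h$, let $h'$ be an extension of probability $\theta>0$, and put $\mu=\mu^\pi_{h'}$. The claim is immediate if $\theta=1$. Otherwise, $\mu_h^\pi=\theta\mu+(1-\theta)\rho$, where $\mu,\rho\in B$ by (C1). If a better feasible law were attainable from $h'$, we could switch to it after $h'$. By (5) and (C2), the resulting policy would be feasible and strictly better from $h$, which is impossible.

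For (b), fix the finite data given by Lemma 2, and write $\omega[u]=\omega+u(\delta_y-\delta_x)$. For $|u|\le\eta$, this law is feasible, and $f(\omega[u])$ is strictly increasing in $u$. Take $H$ and $v$ from Lemma 1, with $|v|\le\eta$. The instance has the following states.

- The states $s$ of $H$ keep their actions and have $\zeta_s=\omega[v(s)]$.
- Three absorbing states carry the laws $\mu$, $\nu$ and $\rho$.
- A state $c$, with $\zeta_c=\mu$, has two actions. They lead to the absorbing states for $\mu$ and $\nu$.
- The initial state carries $\omega$ and has two actions. The action *compute* leads to $s^-$. The action *branch* leads to $c$ with probability $\theta$, and otherwise to the absorbing state for $\rho$.

From a state of $H$ with $n$ transitions remaining, a policy yields the feasible law $\omega[\mathsf E^\pi v(S_n)]$. It is therefore optimal exactly when it maximizes $\mathsf E^\pi v(S_n)$, and it then remains optimal at every successor of positive probability. At $c$ and at the absorbing states, transitions are deterministic, so optimal policies remain optimal there as well. Only the initial state can violate Definition 1.

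Let $1\le N\le n^*$. Then *compute* attains $\omega[V_{N-1}(s^-)]$, which is strictly better than $\omega$. The action *branch* yields only $\omega$ or $\omega'$, and $\omega$ is best among these. Every optimal policy therefore chooses *compute* and continues optimally. The problem is time-consistent.

Let $N>n^*$, so that $N\ge2$. Then $V_{N-1}(s^-)<0$, and every law attainable by *compute* is strictly worse than $\omega$. It is therefore optimal to choose *branch* and then $\mu$. This policy is not optimal from $c$, so the problem is not time-consistent.

Thus the instance is time-consistent for every horizon if and only if the machine never halts. For a fixed program with an undecidable halting problem, only the laws $\zeta_s$ depend on the input. ■

### 4.3 Consequences

The central example of [12] minimizes expected loss under a bound on the entropic risk measure of the loss. Written in terms of rewards, it is strictly monotone. It violates (C1), because an outcome that is infeasible by itself is allowed with a small probability when the other outcome is good enough. Its verification is therefore undecidable. The same argument applies when expected reward is maximized under a chance constraint, or under a bound on value at risk or CTE, at any level in $(0,1)$.

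In the instances of the proof, each individual optimization problem is solved by ordinary value iteration. The undecidability comes from having to certify all of them. Even a single long horizon is hard.

**Corollary 1** *In case (b) of Theorem 1, deciding time-consistency for one horizon $N$, given in binary together with the instance, is PSPACE-hard.*

**Proof:** Consider a Turing machine that uses polynomial space, together with its input. Storing the two halves of its tape as integers [11] gives a counter machine of polynomial size. This machine starts with empty counters, halts within exponentially many instructions if the input is accepted, and otherwise runs forever. The timer slows it down at most quadratically, so $n^*$ is either infinite or below a known exponential bound. Take $N$ above this bound. The instance of Theorem 1 is time-consistent for horizon $N$ exactly when $N\le n^*$. Since PSPACE is closed under complement, the claim follows. ■

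## 5 Verification in a discounted MDP

We now remove the quantification over horizons. Each action in each state specifies a finitely supported rational law for the pair of the reward $R_n$ and the next state. The total reward is $X=\sum_{n\ge0}\beta^nR_n$.

The CTE at level $\alpha\in(0,1)$ is the mean of the worst $\alpha$-fraction of $X$. For bounded $X$, it satisfies

$$
\mathrm{CTE}_\alpha[X]=\max_{t\in\mathbb R}\Big\{t-\frac1\alpha\,\mathsf E\big[(t-X)^+\big]\Big\}, \tag{6}
$$

where the maximum is attained [15]. We study two cases of (1):

$$
\text{(P1)}\quad\max\ \mathrm{CTE}_\alpha[X];
\qquad\qquad
\text{(P2)}\quad\max\ \mathsf E[X]\quad\text{s.t.}\quad\mathrm{CTE}_\alpha[X]\ge0 .
$$

### 5.1 Undecidability of time-consistency

**Theorem 2** *Fix rational $\alpha,\beta\in(0,1)$. For each of (P1) and (P2), it is undecidable whether the problem is time-consistent in a given finite discounted MDP. This remains true with a fixed number of states and at most three actions per state.*

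In the proof, the variable $t$ in (6) takes the place of the horizon. Choosing $t=\beta^{n+3}$ will amount to running $n$ steps of value iteration.

**Proof:** Take $H$ and $v$ from Lemma 1, for a fixed program with an undecidable halting problem.

*Step 1: Three lotteries for each state.* Put $\kappa=(3+\alpha)/4$. For $t\ge0$, define

$$
w(t)=\kappa t+(1-\kappa)\big(2(t-1)^+-(t-\beta)^+\big).
$$

Its slopes on $(0,\beta)$ and $(\beta,1)$ are $\kappa$ and $2\kappa-1$, both in $(\alpha,1)$. Its slope beyond $1$ is $1$.

Let $\psi$ be the continuous function that vanishes outside $(\beta^2,1)$, equals $1$ at $\beta$, and is affine on $[\beta^2,\beta]$ and on $[\beta,1]$. For each state $s$ of $H$, set

$$
w_s=w-v(s)\,\psi .
$$

Write $(t_0,t_1,t_2,t_3)=(0,\beta^2,\beta,1)$, and let $\sigma_{s,i}$ be the slope of $w_s$ on $[t_{i-1},t_i]$. Scale $v$ so that every $\sigma_{s,i}$ lies in $(\alpha,1)$. Then

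$$
w_s(t)>\alpha t\qquad\text{for all }t>0. \tag{7}
$$

For $i=1,2,3$, define the lottery

$$
Y_{s,i}=
\begin{cases}
t_{i-1}-w_s(t_{i-1})/\alpha&\text{with probability }\alpha,\\
t_{i-1}&\text{with probability }\sigma_{s,i}-\alpha,\\
t_i&\text{with probability }1-\sigma_{s,i}.
\end{cases}
$$

Its first outcome is zero for $i=1$ and, by (7), negative for $i=2,3$.

The function $t\mapsto\mathsf E[(t-Y_{s,i})^+]$ agrees with $w_s$ on $[t_{i-1},t_i]$. It has slope $\alpha$ on $(0,t_{i-1})$ and slope $1$ beyond $t_i$. Hence it is at least $w_s$ on $[0,\infty)$. For $i=3$, it also agrees with $w_s$ beyond $1$. Therefore

$$
\min_i\mathsf E\big[(t-Y_{s,i})^+\big]=w_s(t)\qquad\text{for all }t\ge0. \tag{8}
$$

Also, $\mathsf E[Y_{s,i}]=t_i-w_s(t_i)$ is strictly increasing in $i$.

We call $Y_{s,1}$ the *safe* lottery. It does not depend on $s$: it pays $0$ with probability $\kappa$ and $\beta^2$ otherwise.

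*Step 2: The MDP.* Add to $H$ an exit state $\bar s$ for each state $s$, a sink and an initial state $s_0$.

- At a state $s$ of $H$, each action pays $0$. With probability $1/2$ it makes its transition in $H$, and with probability $1/2$ it leads to $\bar s$.
- At $\bar s$, action $i\in\{1,2,3\}$ pays $Y_{s,i}$ and leads to the sink.
- The sink is absorbing and pays $0$.
- At $s_0$, there is one action. With probability $\alpha/\kappa$ it pays $0$ and leads to $s^+$. Otherwise it pays $\beta^3$ and leads to the sink.

All rewards received before the transition into the sink are zero, and both $\mathsf E$ and $\mathrm{CTE}_\alpha$ are positively homogeneous. Outside the sink, the problem at a history is therefore equivalent to the problem started at its last state.

Call a policy *safe* from such a history if it chooses the safe lottery at every exit that it reaches with positive probability. Equivalently, $X\ge0$ almost surely. All safe policies from a given history yield the same law, because the distribution of the exit time does not depend on the policy.

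*Step 3: The least expected shortfall.* For a starting state $s$ and $t>0$, let $W_s(t)=\min_\pi\mathsf E^\pi[(t-X)^+]$. By (8), $W_{\bar s}=w_s$. For a state $s$ of $H$, conditioning on the exit time and using (8) gives

$$
W_s(t)=\min_\pi\sum_{n\ge0}(\beta/2)^{n+1}\,\mathsf E^\pi\big[w_{S_n}(t/\beta^{n+1})\big]. \tag{9}
$$

Here $\pi$ ranges over the policies of $H$, and $(S_n)$ is the process in $H$ started at $s$.

The contribution of $w$ to (9) telescopes:

$$
\begin{aligned}
\sum_{n\ge0}(\beta/2)^{n+1}w(t/\beta^{n+1})
&=\kappa t+(1-\kappa)\sum_{n\ge0}\Big(\frac{(t-\beta^{n+1})^+}{2^{n}}-\frac{(t-\beta^{n+2})^+}{2^{n+1}}\Big)\\
&=\kappa t+(1-\kappa)(t-\beta)^+ .
\end{aligned}
$$

At the initial state, $W_{s_0}(t)=\frac\alpha\kappa\,\beta\,W_{s^+}(t/\beta)+(1-\frac\alpha\kappa)(t-\beta^3)^+$. It follows that

$$
W_{s_0}(t)-\alpha t=\frac{\alpha(1-\kappa)}{\kappa}(t-\beta^2)^++\Big(1-\frac\alpha\kappa\Big)(t-\beta^3)^+-\frac{\alpha\beta}{\kappa}\,\Gamma(t), \tag{10}
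$$

where

$$
\Gamma(t)=\max_\pi\sum_{n\ge0}(\beta/2)^{n+1}\,\psi(t/\beta^{n+2})\,\mathsf E^\pi[v(S_n)\mid S_0=s^+]. \tag{11}
$$

We will use the following consequence of (6):

(∗∗) If $W_s(t)>\alpha t$ for all $t>0$, then every policy from $s$ has $\mathrm{CTE}_\alpha[X]\le0$, with equality exactly for the safe policies.

Indeed, the expression maximized in (6) is then negative for $t>0$. It is always negative for $t<0$. At $t=0$, it equals $-\mathsf E[(-X)^+]/\alpha$.

At a state to which (∗∗) applies, the optimal policies of both (P1) and (P2) are exactly the safe ones. By (7) and (9), it applies to every state of $H$ and to every exit state, whether or not the machine halts.

*Step 4: The machine never halts.* Now $V_n(s^+)<0$ for all $n$, so every expectation in (11) is negative. Hence $\Gamma(t)\le0$ for all $t>0$. The inequality is strict for $t<\beta^2$, because the intervals $(\beta^{n+4},\beta^{n+2})$, on which the weights in (11) are positive, cover $(0,\beta^2)$. For $t\ge\beta^2$, the second term on the right of (10) is positive.

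Thus $W_{s_0}(t)>\alpha t$ for all $t>0$, and (∗∗) applies to $s_0$ as well. At every history outside the sink, the optimal policies are therefore the safe ones.

A safe policy remains safe at each successor outside the sink. When it enters the sink, $X$ is a known nonnegative number, so the only continuation is feasible and optimal. Inside the sink, the law of $X$ no longer changes. Both problems are time-consistent.

*Step 5: The machine halts.* Choose $n$ with $V_n(s^+)>0$, and let $t=\beta^{n+3}$. Only the term with index $n$ in (11) has nonzero weight, so

$$
\Gamma(t)=(\beta/2)^{n+1}V_n(s^+)>0 .
$$

The first two terms on the right of (10) vanish, and therefore $W_{s_0}(t)<\alpha t$. By (6), some policy from $s_0$ has positive CTE. A safe policy has CTE zero, because it has $X\ge0$ and $\Pr(X=0)=\alpha$.

Both problems have optimal policies from $s_0$. The policies form a compact space in the product topology. Truncating $X$ after $m$ periods changes its expectation and its CTE by $O(\beta^m)$, uniformly in the policy, so both are continuous on this space.

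No optimal policy is safe. This is clear for (P1). For (P2), the policy with positive CTE is feasible and not safe. It has a larger expectation than the safe policies, because the other two lotteries have larger means than the safe lottery.

An optimal policy thus reaches, with positive probability, an exit at which it does not choose the safe lottery. By (∗∗), it is not optimal there. Time-consistency, applied along the path to this exit, would make it optimal there. Hence neither problem is time-consistent. ■

### 5.2 Consequences for optimization

The construction also shows that the decision maker cannot, in general, solve these problems exactly.

**Corollary 2** *Fix rational $\alpha,\beta\in(0,1)$, and let the input be a finite discounted MDP.*

*(a) It is undecidable whether the optimal value of (P1) is positive.*

*(b) For each of (P1) and (P2), it is undecidable whether a given stationary policy is optimal.*

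*(c) For each of (P1) and (P2), no algorithm returns the first action of an optimal policy on every input that has an optimal policy.*

**Proof:** In the proof of Theorem 2, the optimal CTE is positive exactly when the machine halts. The stationary policy that uses fixed actions in $H$ and always chooses the safe lottery is optimal exactly when the machine does not halt. This proves (a) and (b).

For (c), we use Kleene's theorem that there are disjoint recursively enumerable sets $A_1$ and $A_2$ such that no decidable set contains $A_1$ and is disjoint from $A_2$ [16]. Given an integer $m$, build the MDP of Theorem 2 for each $j\in\{1,2\}$, using a machine that halts exactly when $m\in A_j$. Add a new initial state whose action $j$ pays $0$ and enters the $j$th MDP.

The safe policies yield the same law in the two MDPs. If $m\in A_j$, then the $j$th MDP has a strictly better feasible policy and the other does not. So $j$ is the only optimal first action. An algorithm that finds an optimal first action would therefore separate $A_1$ from $A_2$. ■

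The optimal value of (P1) can still be approximated to any prescribed accuracy by truncating the horizon. Corollary 2 says that exact optimality cannot in general be certified.

## 6 Related work

Definition 1, the verifier and the argument for Theorem 1(a) are due to Osogami and Morimura [12]. Haviv [6] had shown that optimal policies of constrained MDPs can violate the principle of optimality. Kupper and Schachermayer [8] characterize law-invariant time-consistent risk measures, and Beiglböck, Pesenti and Sylvestre [4] do so under adapted law invariance. Shapiro and Li [17] construct conditional risk measures that make a given policy time-consistent. These works ask which criteria are consistent. To our knowledge, the decidability of time-consistency for a given criterion in a given MDP has not been determined before.

Optimal policies for the CTE of a discounted reward are described by dynamic programming on an enlarged, continuous state space [3]. For stochastic shortest paths with positive integer costs, the optimal CTE is computable [10].

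The result closest to Corollary 2 is that of Piribauer and Baier [13]. For undiscounted sums of integer weights, they show that the threshold problem for CTE is at least as hard as the Positivity problem for linear recurrences. The idea of using the distance to a threshold as the index of a recurrence comes from their work. We use it with discounting and with a recurrence that contains maximization.

Undecidability was known for partially observed MDPs [9] and for percentile constraints on multidimensional sums [14]. Exact percentile questions about discounted sums are related to the target discounted-sum problem [5, 14]. Our MDPs are fully observed and have a single reward.

Lemma 1 uses several known ideas. Encoding machines in piecewise linear maps goes back to [7, 18], and linear recurrences are embedded in Markov chains in [1]. Balaji et al. [2] simulate computations by value iteration, removing subtraction by means of an offset. They prove that finding an optimal first action is EXPTIME-complete when the horizon is given in binary. Varonka and Watanabe [19] study when one can decide whether value iteration reaches a given vector. What we add is the timer and the identity (3). They keep the offset smaller than the halting signal, so that a value can be compared with a constant fixed in advance.

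## 7 Conclusion

For strictly monotone problems that depend only on the law of a terminal reward, conditions (C1) and (C2) are necessary and sufficient for time-consistency over all horizons to be decidable. When they fail, every sound algorithm must fail to approve some consistent instances, even with complete knowledge of the environment. For CTE, as an objective or as a constraint on expected reward, the same limitation holds for a single discounted MDP and extends to the computation of optimal actions.

Our reductions depend on exact optimality, and the margins that decide the optimal policy can be extremely small. They do not rule out verification with a tolerance. We have also not settled the infinite-horizon discounted problem with an entropic constraint, because the proof of Theorem 2 relies on the piecewise linear form of (6).
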